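# Exact p-values for Enrichment at Both Ends of a Ranked List

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The minimum hyper-geometric (mHG) score measures enrichment at the top of a ranked binary list, and its exact p-value is obtained by counting lattice paths. Eden's thesis also proposes a two-ended score, whose target set joins the top $n$ and the bottom $m$ elements, but gives no method for its p-value. Path counting does not carry over directly, because significance now depends on pairs of points on a path.

We show that the exact two-ended p-value can nevertheless be computed in polynomial time. For a list with $B$ ones and $W$ zeros, and any score $p\le 0.01$, it takes $\tilde O((WB)^{4/3})$ arithmetic operations, against $O(WB)$ for the original one-ended algorithm. A larger score always has a p-value above $0.01$.

The result comes from a recursion that counts, in polynomial time, the words over a fixed alphabet in which every window has weight at most a concave function of its length. The recursion extends to circular words. We thereby obtain exact permutation p-values in polynomial time, at every significance level, for: (i) the Bernoulli likelihood ratio scan over all intervals; (ii) the circular binary segmentation statistic over all intervals, for integer data with a fixed number of distinct values.

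## 2 Abbreviations

- HGT, hyper-geometric tail;
- mHG, minimum hyper-geometric;
- CUSUM, cumulative sum;
- CBS, circular binary segmentation.

## 3 Introduction

### 3.1 Background

Some transcription factors activate one group of genes and repress another. When genes are ranked by expression, the binding motif of such a factor accumulates at both ends of the list. Section 4.4 of Eden's thesis [1] therefore suggests minimizing the HGT over all sets made of a top part and a bottom part. It is the third of three variations of the mHG score listed there, and the only one to which the thesis does not extend its p-value calculation. We study the missing task:

*Given $N$, $B$ and $p$, count the binary vectors of length $N$ with $B$ ones in which some union of a top part and a bottom part has HGT at most $p$.*

The elements left out of such a set form a contiguous *window*. The two-ended score is thus a scan statistic over windows of all positions and lengths. Other statistics of this kind are used to detect disease clusters [2, 3] and copy number changes [4]. They are usually calibrated by simulation, asymptotic approximations or bounds [4, 5].

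### 3.2 Open challenges in scanning over windows

(c1) A one-ended score is significant when a path visits a fixed region, so dynamic programming needs only the current point of the path. A scan compares the current point with all earlier points.

(c2) For a single additive window score, the CUSUM [6] summarizes the past in one number, which yields the exact distribution [7]. A curved threshold amounts to many additive scores at once. The direct state space is then the product of many CUSUM ranges.

(c3) Our solution to (c1) and (c2) needs a concave threshold. The HGT threshold is the quantile of a discrete distribution, and its concavity requires proof.

### 3.3 Significant windows overlap in an orderly manner

A shortest window whose additive score exceeds a threshold has a positive score on every prefix and suffix. This property survives when overlapping windows are merged, and when the score of every letter is raised. Consequently, if the constraints are taken in order of slope, a cluster of violations of earlier constraints looks like a single step to the next one. We can then impose the constraints one at a time, keeping only a table of signed step counts.

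The ingredients are classical. Prefix and suffix positivity is familiar from maximal scoring segments [8]. Signed clusters are due to Goulden and Jackson [9]; see [10] for nested forbidden words and [11] for circular words. Splitting a sequence at the zeros of its CUSUM goes back to Page [6]. Our contribution is the recursion that combines them.

### 3.4 Overview

Section 4 develops the counting algorithms and addresses (c1) and (c2). Section 5 applies them to the two-ended score and to other scans. Challenge (c3) is dealt with in the Appendix, which can be read independently of the algorithms.

## 4 Materials and Methods

Throughout, an *operation* is an arithmetic operation on integers of $O(N)$ bits, and $\tilde O$ hides powers of $\log N$.

### 4.1 The two-ended mHG score

Let $\lambda$ be a binary vector with $B\ge1$ ones and $W\ge1$ zeros, and let $N=W+B$. Under the null hypothesis all such vectors are equally likely. Let $X_n$ be the number of ones among the top $n$ entries, and write

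$$F_n(b)=\mathrm{HGT}(b;N,B,n)=\mathrm{Prob}(X_n\ge b).$$

If $b_{n,m}(\lambda)$ counts the ones among the top $n$ and the bottom $m$ entries, the two-ended score is

$$T(\lambda)=\min_{n,m\ge0,\ n+m\le N}F_{n+m}\big(b_{n,m}(\lambda)\big).$$

For $0<p<1$ put

$$k_n=\max\{b: F_n(b)>p\}.$$

Then $k_0=0$ and $k_N=B$. Also $k_{n+1}-k_n\in\{0,1\}$, because $X_n\le X_{n+1}\le X_n+1$.

Leaving out a window of length $r$ with $z$ zeros gives a target set of size $N-r$ with $B-r+z$ ones. Hence

$$T(\lambda)>p\iff\text{every window of each length } r \text{ has at most } r-B+k_{N-r}\text{ zeros.}\tag{1}$$

### 4.2 Counting words under a chain of score constraints

Let $\Sigma$ be a finite alphabet, with one commuting variable $x_\sigma$ per letter. A word is represented by the product of the variables of its letters. The *series* of a set of words is the sum of their monomials.

A *score* $\ell$ assigns a real number to each letter and extends additively to words and to monomials. We write $\ell\le\ell'$ if the inequality holds for every letter. The notation $[P]_{\text{condition}}$ keeps the terms of $P$ whose monomials satisfy the condition. A word *satisfies the constraint* $(\ell,h)$ if $\ell(u)\le h$ for all its windows $u$.

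**Theorem 4.1** *Let $\ell_1\le\dots\le\ell_J$ be scores and let $h_1,\dots,h_J\ge0$. Let $A_j$ be the series of the words satisfying $(\ell_i,h_i)$ for all $i\le j$, so that $A_0=1/(1-\sum_\sigma x_\sigma)$. Then $A_j$ is obtained from $A_{j-1}$ by*

$$S=1-\frac1{A_{j-1}},\qquad E=1+[ES]_{0<\ell_j\le h_j},\qquad D=[ES]_{\ell_j\le0},\qquad A_j=\frac{E}{1-D}.\tag{2}$$

Since $S$ has no constant term, the second equation determines $E$ degree by degree.

**Proof:** Say that a nonempty window *rises* for $\ell$ if all its nonempty prefixes and suffixes have positive score. Equivalently, across the window the cumulative score has its unique minimum at the left end and its unique maximum at the right end. We use three facts.

(i) A shortest window with $\ell(u)>h\ge0$ rises for $\ell$. Otherwise a prefix or suffix of nonpositive score could be deleted.

(ii) A window that rises for $\ell$ rises for every $\ell'\ge\ell$.

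(iii) If two rising windows share a letter, their union rises. This is immediate from the description by the cumulative score.

*Blocks.* Call a window *markable* if, for some $i<j$, it rises for $\ell_i$ and has $\ell_i(u)>h_i$. By (i), a word satisfies the first $j-1$ constraints exactly when it has no markable window.

A *marked word* is a word together with any subset of its markable windows. Its sign is $-1$ raised to the size of the subset. The signs of all markings of a word sum to $1$ if the word has no markable window, and to $0$ otherwise.

Cut a marked word at every gap between letters that is not strictly inside a marked window. Call the marked pieces *blocks*. Markability depends only on the letters of the window, so marked words correspond bijectively to sequences of blocks. The signed series $S$ of blocks therefore satisfies $A_{j-1}=1/(1-S)$, and it is the series $S$ in (2).

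A block of length at least two is the union of a chain of overlapping marked windows. By (ii) and (iii), it rises for $\ell_j$.

*The next constraint sees only whole blocks.* Take any window of a marked word. If its left end is strictly inside a block, move that end to the start of the block. If its right end is strictly inside a block, move that end to the end of the block. These blocks rise, so neither move lowers $\ell_j$.

Thus the word satisfies $(\ell_j,h_j)$ if and only if every run of consecutive blocks has $\ell_j$-score at most $h_j$. Summing over markings shows that $A_j$ is the signed series of the block sequences with this property.

*Counting the sequences.* For blocks $\beta_1,\beta_2,\dots$ define

$$z_0=0,\qquad z_t=\max\{0,\ z_{t-1}+\ell_j(\beta_t)\}.$$

Then $z_t$ is the largest score of a possibly empty run ending at block $t$. The property says that $z_t\le h_j$ for all $t$.

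Split the sequence after every $t\ge1$ with $z_t=0$. In the last piece, which may be empty, all nonempty partial sums lie in $(0,h_j]$. Such pieces have signed series $E$. Each earlier piece is a piece of this kind followed by one block that brings the sum to zero or below, so these pieces have signed series $D$. The splitting is unique, and $A_j=E/(1-D)$. ♢

### 4.3 How to compute the count efficiently

Fix the alphabet size. An *arrangement* is a word of length $N$ with prescribed numbers $B_\sigma$ of each letter. Put $M=\prod_\sigma(B_\sigma+1)$. Each letter has an integer weight $a(\sigma)$, and $a(u)$ is the total weight of $u$.

A threshold function $f$ on $\{0,\dots,N\}$ is supplied through the integers $\lfloor f(r)\rfloor$. These integers and the weights are assumed to have $O(N)$ bits. Let $J\le N$ be the number of edges of the least concave majorant of $\lfloor f\rfloor$.

**Theorem 4.2** *If $f$ is concave and $f(0)\ge0$, the arrangements in which every window satisfies $a(u)\le f(|u|)$ can be counted in $\tilde O(JM)$ operations.*

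**Proof:** The majorant lies between $\lfloor f\rfloor$ and $f$, so it imposes the same condition on integer weights. Write it as

$$\min_j\,(h_j+s_jr),\qquad s_1>\dots>s_J.$$

Evaluating at $r=0$ gives $h_j\ge0$. The scores $\ell_j(\sigma)=a(\sigma)-s_j$ increase with $j$, so Theorem 4.1 applies. The required count is the coefficient of $\prod_\sigma x_\sigma^{B_\sigma}$ in $A_J$.

Only the $M$ divisors of this monomial matter. Index them in mixed radix with bases $2B_\sigma+1$. Multiplying two of them adds their indices without carries, and all indices are $O(M)$. The equation for $E$ becomes

$$e_0=1,\qquad e_t=\chi_t\sum_{t'<t}e_{t'}\,S_{t-t'}\quad(t>0),$$

where $S_t$ are the coefficients of $S$. Here $\chi_t=1$ if $t$ indexes a divisor with $0<\ell_j\le h_j$, and $\chi_t=0$ otherwise.

This is solved by the usual divide and conquer method [12]. Solve the first half of the index range, add its contribution to the second half by one polynomial product, and solve the second half. A product of polynomials of length $L$ takes $\tilde O(L)$ operations over any ring [13], so the total is $\tilde O(M)$. The reciprocals in (2) are computed in the same way, with $\chi$ retaining all divisors.

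All series being inverted have constant term $1$, so no division of coefficients occurs. We may therefore work modulo $|\Sigma|^N+1$, which exceeds the answer. There are $J$ stages. ♢

### 4.4 Counting on a circle

Two-sided scans look for both high and low windows. Write the word on a circle with labeled positions, and call its cyclic windows *arcs*. A low window is then the complement of a high arc. Let $\rho$ be the mean weight of a letter in an arrangement.

**Theorem 4.3** *If $f$ is concave, $f(0)\ge0$ and $f(N)\ge\rho N$, the arrangements in which every arc satisfies $a(u)\le f(|u|)$ can be counted in $\tilde O(NJM)$ operations.*

**Proof:** Use the lines $h_j+s_jr$ of the preceding proof, and put $\ell=a-\rho$.

- If $s_j\ge\rho$, keep the constraint $(a-s_j,\,h_j)$ and call it *upper*.
- If $s_j<\rho$, pass to complementary arcs. This gives the equivalent *lower* constraint $(s_j-a,\ h_j+(s_j-\rho)N)$. Its threshold is nonnegative because $\lfloor f(N)\rfloor\ge\rho N$.

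The upper scores form a chain bounded above by $\ell$. The lower scores form a chain bounded above by $-\ell$. Let $A$ be the series of ordinary, linear words satisfying all these constraints.

Call a word *minimal* if it violates some constraint and none of its proper windows does. By (i) and (ii), a minimal word rises for $\ell$ or for $-\ell$, according to whether the constraint is upper or lower. Call it an *up-word* or a *down-word* accordingly. Two windows *cross* if they share a letter and neither contains the other. We need a fourth fact.

(iv) A window rising for $\ell$ cannot cross a window rising for $-\ell$. Their intersection would be a prefix of one and a suffix of the other, so its score would be both positive and negative.

*One sweep.* Let $A^-$ be the series of words containing no down-word. We claim that applying (2) for the upper constraints in order, starting from $A^-$, produces $A$.

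Repeat the proof of Theorem 4.1, declaring down-words markable at every stage as well. Only the assertion that the next constraint sees whole blocks needs checking.

Within a block, consecutive inclusion-maximal marked windows cross. By (iv) they are all of one type. So a block of length at least two either rises for the current score, or has each internal gap strictly inside a down-word.

If the current constraint is violated, (i) gives a violating window $u$ that rises. Suppose an end of $u$ were strictly inside a down-word. By (iv), $u$ would be a proper window of that down-word, contradicting minimality. Hence each end of $u$ is a block boundary or lies in a rising block, and the ends can be moved outward as before.

The sweep thus counts the words that have no down-word and satisfy all upper constraints. These are exactly the words with no minimal window, which proves the claim. The same holds with up and down exchanged.

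*Alternating the sweeps.* Now let only minimal words be markable. An up-word and a down-word can neither nest nor cross, so they share no letter. With $Y=\sum_\sigma x_\sigma$, the block decomposition gives

$$1-1/A=Y+C^++C^-,\qquad 1-1/A^-=Y+C^-.$$

Here $C^+$ counts blocks covered by marked up-words and is supported on $\ell>0$. Likewise $C^-$ counts blocks covered by marked down-words and is supported on $\ell<0$.

Let $\Phi^+$ and $\Phi^-$ be the upper and lower sweeps, viewed as maps from the initial to the final value of $1-1/(\text{series})$. By the claim,

$$C^+=[\Phi^+(Y+C^-)-Y]_{\ell>0},\qquad C^-=[\Phi^-(Y+C^+)-Y]_{\ell<0}.\tag{3}$$

An output coefficient of a sweep depends only on the input coefficients at divisors of its monomial. A monomial with $\ell>0$ does not itself occur in $C^-$. So the first right-hand side in degree $t$ depends only on terms of $C^-$ of degree below $t$, and symmetrically for the second. Iterating (3) from zero makes both series correct through degree $t$ after $t$ rounds. Thus $N$ rounds, each of cost $\tilde O(JM)$, give $A$ and $S=1-1/A$ to the required order.

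*Closing the circle.* Apply inclusion and exclusion to the arcs that are minimal words. An arrangement has total $\ell$-score zero, so its cumulative score is a function on the gaps of the circle. A gap where this function is largest is strictly inside no up-word or down-word. Every marking therefore has at least one cut.

A marked circular word is consequently specified by the block containing its first letter, the position of that letter in the block, and the sequence of remaining blocks. Let $S^\bullet$ be $S$ with each term multiplied by its degree. The required count is the coefficient of $\prod_\sigma x_\sigma^{B_\sigma}$ in $S^\bullet A$. ♢

## 5 Results

### 5.1 Proof of principle

We first check (2) on a case that can be counted by hand. Let $x$ stand for 0 and $y$ for 1, and impose

$$\#0-2\,\#1\le2,\qquad \#0-\#1\le3$$

on every window. The first constraint amounts to forbidding 000. Thus $1/A_1=1/(1+x+x^2)-y$, and

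$$S=y+x-x^3+x^4-x^6+\cdots.$$

Only the first three terms can be used under the second constraint. Splitting $E=1+E_1+E_2+E_3$ by score gives

$$E_1=x+yE_2,\qquad E_2=xE_1+yE_3,\qquad E_3=xE_2-x^3,\qquad D=y(1+E_1).$$

With $z=xy$ we obtain $E_3=x^3(z+2z^2+4z^3+\cdots)$ and $D=y+z+z^2+\cdots$. The coefficient of $x^6y^3$ in $E/(1-D)$ is the coefficient of $z^3$ in

$$(z+2z^2+4z^3)(1+z+2z^2),$$

which is $8$. Directly, ten words with six zeros and three ones avoid 000. Exactly two of them, 001001001 and 100100100, violate the second constraint.

### 5.2 The p-value of the two-ended mHG score

**Theorem 5.1** *For $0<p\le0.01$, given as a ratio of $O(N)$-bit integers, $\mathrm{Prob}(T(\lambda)\le p)$ can be computed exactly in $\tilde O((WB)^{4/3})$ operations.*

**Proof:** Tabulating the integers $\binom Nn F_n(b)$ yields all the $k_n$ in $O(WB)$ operations. Let $\hat k$ be their least concave majorant. Theorem 7.1 states that $\lfloor\hat k(n)\rfloor=k_n$.

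By (1), Theorem 4.2 now counts the vectors with $T>p$, using

$$a(0)=1,\qquad a(1)=0,\qquad f(r)=r-B+\hat k(N-r).$$

This $f$ is concave, $f(0)=0$, and $M=O(WB)$. Divide the count by $\binom NB$ and subtract the result from $1$.

It remains to bound $J$, by the standard argument for convex lattice polygons. In the coordinates (zeros, ones), the edges of $\hat k$ are $J$ nonnegative integer vectors with distinct directions and sum $(W,B)$. At least $J/2$ of them lie in $[0,4W/J]\times[0,4B/J]$, and at most two are parallel to an axis. Hence

$$J/2-2\le16\,WB/J^2,$$

so $J=O((WB)^{1/3})$. ♢

The restriction on $p$ loses no p-value below $0.01$. If an observed score equals $p=F_n(b)$, then the event $X_n\ge b$ has probability $p$ and implies $T\le p$. So the p-value is at least the score. For larger $p$ the algorithm remains correct whenever $\lfloor\hat k(n)\rfloor=k_n$ for all $n$, which is easily checked on the given instance.

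One may also allow enrichment in the middle of the list, by minimizing the HGT over all arcs. For $p\le0.01$, Theorem 4.3 with $a(\sigma)=\sigma$ and $f=\hat k$ gives the exact p-value of this score in $\tilde O(N(WB)^{4/3})$ operations.

### 5.3 Variable window scan statistics

For a binary vector, let $\rho=B/N$, and let $K$ denote the Kullback–Leibler divergence between Bernoulli laws. The Bernoulli likelihood ratio scan [2] is the maximum of

$$G(r,y)=r\,K\!\left(\frac yr\,\Big\|\,\rho\right)+(N-r)\,K\!\left(\frac{B-y}{N-r}\,\Big\|\,\rho\right)$$

over windows of length $r$ with $y\ge\rho r$ ones.

For integer data with mean $\rho$, the CBS statistic [4] is, up to a monotone transformation that is the same for all permutations,

$$\max_{0<|u|<N}\frac{\big|a(u)-\rho|u|\big|}{\sqrt{|u|(N-|u|)}}.$$

Both are taken here over all window lengths.

**Theorem 5.2** *For any threshold $z\ge0$, the permutation probability that the statistic is at most $z$ can be computed exactly from the integer thresholds $\lfloor f(r)\rfloor$ defined below:*

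*(i) in $\tilde O(NWB)$ operations, for the Bernoulli likelihood ratio scan;*

*(ii) in $\tilde O(N^{\kappa+2})$ operations, for the CBS statistic of $O(N)$-bit integer data taking a fixed number $\kappa$ of distinct values.*

**Proof:** (i) The function $G$ is a sum of perspectives of convex functions. It is therefore convex on the parallelogram of feasible real pairs $(r,y)$, and it vanishes on $y=\rho r$. Thus

$$f(r)=\max\{y:G(r,y)\le z\}$$

is concave, with $f(0)=0$. The scan is at most $z$ exactly when every window has at most $f(r)$ ones. Apply Theorem 4.2 with $J\le N$.

(ii) The statistic is at most $z$ exactly when every arc of length $r$ has weight at most

$$f(r)=\rho r+z\sqrt{r(N-r)}.$$

This function is concave, with $f(0)=0$ and $f(N)=\rho N$. Apply Theorem 4.3 with $J\le N$ and $M=O(N^\kappa)$. ♢

The statistics take finitely many values. The p-value of a positive observed value is therefore the complement of this probability for $z$ just below that value.

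Theorem 4.2 also accommodates motif multiplicity. The classes of 0, 1 and at least 2 occurrences used in [1] form a three-letter alphabet, and they may be given any integer weights.

### 5.4 Comparison to other methods

The path counting algorithm of [1] handles one cutoff, and Mercier and Daudin [7] handle one additive score. Wu, Glaz and Fu [14] obtain exact distributions for several window lengths by finite Markov chain imbedding. Boulesteix and Strobl [15] give an exact combinatorial method for a chi-square statistic maximized over two cutpoints of an ordinal predictor. We know of no polynomial bound for the last two methods when the number of window lengths, or of categories, grows with $N$. Multilevel splitting [16] reaches very small permutation p-values, but returns estimates.

To our knowledge, Theorems 5.1 and 5.2 give the first exact polynomial-time algorithms for the statistics they treat.

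## 6 Discussion

### 6.1 Addressing the three challenges

A left-to-right calculation must remember the state of every constraint at once. Recursion (2) proceeds through the slopes of the threshold instead. All earlier constraints are stored in one signed series, so each additional constraint adds to the cost rather than multiplying it. This resolves (c1) and (c2) for concave thresholds. Theorem 7.1 resolves (c3) for $p\le0.01$, a constant that we have not tried to optimize.

### 6.2 Limitations and future challenges

The running times are proved bounds, and we report no implementation. The signed coefficients cancel, so exact or modular arithmetic is the appropriate setting. Caps on the window length or on the target set size generally destroy concavity and are not covered. It would be interesting to treat such caps, and to decide whether the two-ended p-value can be computed in $\tilde O(WB)$ operations.

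## References

[1] E. Eden. *Discovering Motifs in Ranked Lists of DNA Sequences.* M.Sc. thesis, Technion, 2007. See also E. Eden, D. Lipson, S. Yogev and Z. Yakhini, *PLoS Computational Biology*, 3:e39, 2007.

[2] M. Kulldorff. A spatial scan statistic. *Communications in Statistics: Theory and Methods*, 26:1481–1496, 1997.

[3] N. Nagarwalla. A scan statistic with a variable window. *Statistics in Medicine*, 15:845–850, 1996.

[4] A.B. Olshen, E.S. Venkatraman, R. Lucito and M. Wigler. Circular binary segmentation for the analysis of array-based DNA copy number data. *Biostatistics*, 5:557–572, 2004.

[5] G. Walther and A. Perry. Calibrating the scan statistic: finite sample performance vs. asymptotics. arXiv:2008.06136.

[6] E.S. Page. Continuous inspection schemes. *Biometrika*, 41:100–115, 1954.

[7] S. Mercier and J.J. Daudin. Exact distribution for the local score of one i.i.d. random sequence. *Journal of Computational Biology*, 8:373–380, 2001.

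[8] W.L. Ruzzo and M. Tompa. A linear time algorithm for finding all maximal scoring subsequences. *Proceedings of ISMB*, 234–241, 1999.

[9] I.P. Goulden and D.M. Jackson. An inversion theorem for cluster decompositions of sequences with distinguished subsequences. *Journal of the London Mathematical Society*, 20:567–576, 1979.

[10] J. Noonan and D. Zeilberger. The Goulden–Jackson cluster method: extensions, applications and implementations. arXiv:math/9806036.

[11] A.E. Edlin and D. Zeilberger. The Goulden–Jackson cluster method for cyclic words. *Advances in Applied Mathematics*, 25:228–232, 2000.

[12] J. van der Hoeven. Relax, but don't be too lazy. *Journal of Symbolic Computation*, 34:479–542, 2002.

[13] D.G. Cantor and E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica*, 28:693–701, 1991.

[14] T.-L. Wu, J. Glaz and J.C. Fu. Discrete, continuous and conditional multiple window scan statistics. *Journal of Applied Probability*, 50:1089–1101, 2013.

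[15] A.-L. Boulesteix and C. Strobl. Maximally selected chi-squared statistics and non-monotonic associations: an exact approach based on two cutpoints. *Computational Statistics and Data Analysis*, 51:6295–6306, 2007.

[16] N. Golikov, V. Sukhov, G. Korotkevich and A. Sergushichev. Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. arXiv:2607.12853.

[17] V.A. Vatutin and V.G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and its Applications*, 27:734–743, 1982.

[18] K. Jogdeo and S.M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics*, 39:1191–1195, 1968.

[19] X. Provençal. Minimal non-convex words. *Theoretical Computer Science*, 412:3002–3009, 2011.

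## 7 Appendix I - Supplementary material

This appendix proves the auxiliary fact used in Section 5.2. Throughout, $0<p\le0.01$.

**Theorem 7.1** *The least concave majorant $\hat k$ of $(k_n)_{0\le n\le N}$ satisfies $\lfloor\hat k(n)\rfloor=k_n$ for every $n$.*

We use one published fact. A hyper-geometric variable is distributed as a sum of independent Bernoulli variables [17], and such a sum is at least the integer part of its mean with probability at least $1/2$ [18]. Thus

$$F_n(b)\ge\tfrac12\quad\text{for every integer } b\le nB/N.\tag{4}$$

### 7.1 A recursion for the threshold

Write $\pi_n(b)=\mathrm{Prob}(X_n=b)$, and define

$$\xi_n=\frac{p-F_n(k_n+1)}{\pi_n(k_n)}\in[0,1),\qquad q_n=\frac{B-k_n}{N-n},\qquad r_n=\frac{n-k_n}{n}.$$

Let $k=k_n$. Since $F_{n+1}(k+1)=F_n(k+1)+q_n\pi_n(k)$, the threshold steps *up* if $\xi_n<q_n$, and stays *flat* otherwise. Moreover,

$$\xi_{n+1}=\begin{cases}r_{n+1}+(1-r_{n+1})\,\xi_n/q_n&\text{(up)},\\[2pt] r_{n+1}\,(\xi_n-q_n)/(1-q_n)&\text{(flat)}.\end{cases}\tag{5}$$

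The first line follows from the identities

$$q_n\pi_n(k)=(1-r_{n+1})\pi_{n+1}(k+1),\qquad F_n(k+1)=F_{n+1}(k+2)+r_{n+1}\pi_{n+1}(k+1).$$

The second follows from $(1-q_n)\pi_n(k)=r_{n+1}\pi_{n+1}(k)$.

Both expressions in (5) are nondecreasing in $\xi_n$ and $r_{n+1}$, and nonincreasing in $q_n$. An up step gives $\xi_{n+1}\ge r_{n+1}$, and a flat step gives $\xi_{n+1}<r_{n+1}$.

### 7.2 Bounds for the growth of the threshold

**Lemma 7.2** *If $k=k_t\ge2$ and $0<t-k<W$, then $q_t\le(k-1)/t$.*

**Proof:** Put $w=t-k\ge1$, $v=W-w\ge1$ and $u=B-k$. Suppose that $q_t=u/(u+v)>(k-1)/t$. Then $u\ge1$ and $(k-1)v<u(w+1)$.

The ratio $B/N$ is a weighted mean of $k/t$ and $q_t$, so $tB/N>k-1$. By (4), $F_t(k-1)\ge1/2$. On the other hand,

$$\frac{\pi_t(k)}{\pi_t(k+1)}=\frac{(k+1)(v+1)}{uw}\le\frac{6(k-1)v}{uw}<12,\qquad \frac{\pi_t(k-1)}{\pi_t(k)}=\frac{kv}{(u+1)(w+1)}<2.$$

Hence $F_t(k-1)\le37F_t(k+1)\le0.37$, a contradiction. ♢

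**Lemma 7.3** *If $2\le b\le n<j\le N$, $k_n<b$ and $j-k_j<W$, then $(k_j-1)/j<(b-1)/n$.*

**Proof:** We may assume $k_j\ge2$. The sequence $t-k_t$ is nondecreasing, so it lies in $[1,W-1]$ for $n\le t\le j$. For such $t$ with $k=k_t\ge2$, put

$$U_t=\frac{t\,(k-1+\xi_t)}{k(k-1)}.$$

Insert the bound of Lemma 7.2 in (5).

- A flat step gives $(t+1)\xi_{t+1}\ge t\xi_t-(k-1)$.
- An up step gives $(t+1)\xi_{t+1}\ge t-k+(k+1)t\,\xi_t/(k-1)$.

In each case the inequality rearranges to $U_{t+1}\ge U_t$.

If $k_n\ge2$, then $U_n\ge n/k_n\ge n/(b-1)$. Otherwise let $t>n$ be the first time with $k_t=2$. The step into $t$ is up, so $\xi_t\ge(t-2)/t$, and $U_t\ge t-1\ge n/(b-1)$. In both cases

$$\frac{j}{k_j-1}>U_j\ge\frac n{b-1}.\qquad ♢$$

### 7.3 Proof of Theorem 7.1

Suppose the theorem fails. Then there are $i<n<j$ such that the line $L$ through $(i,k_i)$ and $(j,k_j)$ has $L(n)\ge k_n+1$. Call such a chord *bad*, and choose one with $j-i$ minimal. Its slope $s$ lies in $(0,1)$, since slope $0$ or $1$ would force $k_t=L(t)$ on $[i,j]$.

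*Step 1: the shape of a shortest bad chord.* This step parallels the description of minimal non-convex words in [19].

Put $d_t=k_t-L(t)$, and take $n$ to minimize $d_t$ over $i\le t\le j$. Write $d_n=-1-\varepsilon$ with $\varepsilon\ge0$.

We have $d_t<0$ for $i<t<j$. Otherwise the chord from $t$ to the endpoint on the other side of $n$ would be bad and shorter. In particular $d_{i+1}=-s$ and $d_{j-1}=s-1$, so $i+1<n<j-1$. The chords over $[i+1,j]$ and $[i,j-1]$ are not bad, which gives

$$\varepsilon<\min(s,1-s)\le\tfrac12.$$

Suppose $\varepsilon>0$. Let $t\in[i,j]$ be the reflection in $n$ of the nearer endpoint. Then $d_t\equiv-2\varepsilon\pmod1$. This is not an integer, so $i<t<j$. Also $d_t\ge d_n$, which forces $d_t\ge-2\varepsilon$. At $n$, the chord from that endpoint to $t$ has height at least $L(n)-\varepsilon=k_n+1$. It is bad and shorter, a contradiction.

Thus $\varepsilon=0$, the value $L(n)$ is an integer, and

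$$k_t=\lceil L(t)\rceil-1\qquad(i<t<j).\tag{6}$$

Write $s=c/m$ in lowest terms. Then $m\ge2$, and $j-i=gm$ for an integer $g\ge2$.

*Step 2: $L(0)>1$ and $L(N)>B+1$.* We first show that

$$j-k_j<W\ \Longrightarrow\ L(0)>1.\tag{7}$$

Take $n=j-m$ and $b=L(n)=k_i+(g-1)c$. Then $1\le b\le n$, and $k_n=b-1$ by (6). If $b\ge2$, Lemma 7.3 gives $(L(j)-1)/j<(L(n)-1)/n$, which means $L(0)>1$.

The case $b=1$ cannot occur. It would give $g=2$, $k_j=2$ and $j\le2n$. With $\mu=nB/N$ we would have $1-e^{-\mu}\le F_n(1)\le p$, and so $\mu\le2p$. Then

$$F_j(2)\le\mathbb E\binom{X_j}2\le\frac{(2\mu)^2}2\le8p^2<p,$$

contradicting $k_j=2$. This proves (7).

Now reverse the list and exchange zeros with ones. This exchanges $W$ with $B$, and the new threshold is $k^*_{N-t}=W-t+k_t$. Our chord becomes a shortest bad chord of $k^*$. Applying (7) to it gives

$$k_i>0\ \Longrightarrow\ L(N)>B+1.\tag{8}$$

Both $L(t)$ and $t-L(t)$ are increasing. So the conclusion of each of (7) and (8) implies the hypothesis of the other.

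It remains to exclude the case in which both hypotheses fail. Then $k_i=0\le iB/N$ and $k_j=j-W\le jB/N$. The integer $L(n)=k_n+1$ is therefore at most $nB/N$. By (4), $F_n(k_n+1)\ge1/2$, contradicting the definition of $k_n$.

*Step 3: comparing the first and last periods.* Put $\Delta=(g-1)m$. For $i<t<i+m$, write $t'=t+\Delta$. By (6), $k_{t'}=k_t+s\Delta$. By (6) and Step 2,

$$k_t\ge L(t)-1>st,\qquad B-k_{t'}\le B+1-L(t')<s(N-t').$$

Now $k_{t'}/t'$ is a weighted mean of $k_t/t$ and $s$, while $q_t$ is a weighted mean of $q_{t'}$ and $s$. Therefore

$$r_t\le r_{t'},\qquad q_t\ge q_{t'}.\tag{9}$$

By (6), the step into $i+1$ is flat and the step into $i+1+\Delta$ is up. Hence

$$\xi_{i+1}<r_{i+1}\le r_{i+1+\Delta}\le\xi_{i+1+\Delta}.$$

For $i<t<i+m-1$, the steps out of $t$ and $t'$ are of the same type. By (9) and the monotonicity of (5), the inequality $\xi_t\le\xi_{t'}$ persists up to $t=i+m-1$.

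At that point, (6) shows that the step out of $t$ is flat, while the step out of $t'=j-1$ is up. This gives

$$q_t\le\xi_t\le\xi_{t'}<q_{t'}\le q_t,$$

which is impossible. ♢
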